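\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\fq}{{\mathfrak q}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Unequivocal lengths and square ice]{Binary sequences with the same autocorrelation: unequivocal lengths and square ice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
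A sequence of terms $\pm1$ is called equivocal if its aperiodic autocorrelation does not determine it, among such sequences, up to negation and reversal.
A length with no equivocal sequence is called unequivocal.
Katz, Rahman, and Ward found the unequivocal lengths up to $44$ by computer and asked whether there are infinitely many.
We prove that $p$ and $2p$ are unequivocal whenever $2$ and $-1$ generate the units modulo the odd prime $p$.
Together with a recent preprint proving the infinitude assertion of Artin's primitive root conjecture, this answers their question affirmatively.
In the opposite direction, we construct equivocal sequences from configurations of square ice.
For each positive $\lambda<(4/3)^{3/4}=1.2408\ldots$, we obtain at least $\lambda^n$ equivocal sequences of length $n$ for all $n$ outside a set of density zero.
Hence, for almost all lengths prime to $6$, the known product construction accounts for an exponentially small share of the equivocal sequences.
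We also show that binary palindromes are never equivocal, and that the number of binary sequences sharing the autocorrelation of a given binary sequence of odd length is a power of $2$.
\end{abstract}

\maketitle

\section{Introduction}

An instrument that records only the magnitude of a Fourier transform reveals the autocorrelation of a signal, and many signals may fit the same record.
For finite sequences of complex numbers, all the ambiguity comes from reflecting roots of a polynomial in the unit circle \cite{BP}.
The sequences of communications and radar are drawn from small alphabets \cite{GG}, and reflecting roots usually leads out of the alphabet.
This paper studies the lengths at which ambiguity survives the restriction to the alphabet $\{1,-1\}$, and how much of it survives.

We use the terminology of Katz, Rahman, and Ward \cite{KRW}, but shift every sequence so that it begins at index $0$.
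Thus a {\it sequence of length $n$} is a polynomial $f=\sum_{j=0}^{n-1} f_j z^j \in \C[z]$ with $f_0 f_{n-1}\neq 0$, and it is {\it binary} if every $f_j$ is $\pm1$.
Put $\conj{f}=\sum_j \conj{f_j}z^{-j}$ and $f^*=z^{n-1}\conj{f}$.
When $f$ is real, $f^*$ is $f$ read backward.
The coefficient of $z^s$ in $f\conj{f}$ is the aperiodic autocorrelation $\sum_j f_{j+s}\conj{f_j}$.
Sequences $f$ and $g$ are {\it equicorrelational} if $g\conj{g}$ is a positive multiple of $f\conj{f}$.
This forces their lengths to agree, and for binary sequences it forces $g\conj{g}=f\conj{f}$.
They are {\it trivially equicorrelational} if $g$ is a scalar multiple of $f$ or of $f^*$.
A {\it generalized palindrome} is a sequence $f$ such that $f^*$ is a scalar multiple of $f$; for real $f$ this means $f^*=\pm f$.

The {\it class} of a binary sequence $f$ is the set of binary sequences equicorrelational to $f$.
The {\it volume} of the class is the number of its members up to trivial equicorrelationality, and $f$ is {\it equivocal} if the volume exceeds $1$.
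We write $N_n$ for the number of equivocal binary sequences of length $n$.
The integer $n$ is {\it equivocal} if $N_n>0$, and {\it unequivocal} if $N_n=0$.

The exhaustive search in \cite{KRW} shows that the unequivocal integers up to $44$ are
\begin{equation}\label{list}
1,2,3,4,5,6,7,8,10,11,13,14,19,22,23,26,29,37,38,
\end{equation}
and \cite[Open Problem 1.7]{KRW} asks whether the full list is infinite.
The general source of equivocal sequences in that paper is a product construction \cite[Proposition 5.5]{KRW}, which forms $c(z^m)d(z)$ from binary sequences $c$ and $d$, with $d$ of length $m$.
Its authors ask how much of the ambiguity at a given length such products explain \cite[Remark 5.7]{KRW}.
They also report that no class of volume greater than $1$ in their search has odd volume or contains a generalized palindrome.
We address each of these points.

Our starting point is a binary counterpart to \cite[Theorem 1.1]{KRW}, which treats alphabets that are fields.
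Call a polynomial $A\in\Z[z]$ whose leading and constant coefficients are $\pm1$ {\it reversible} if $A^*\equiv A \pmod 2$.

\begin{theorem}\label{criterion}
The class of a binary sequence $f$ consists of the polynomials $\pm A^*B$, where $f=AB$ in $\Z[z]$ and $A$ is reversible.
Such a polynomial is trivially equicorrelational to $f$ if and only if $A$ or $B$ is a generalized palindrome.
\end{theorem}

\begin{remark}
Reversing one factor and comparing Euclidean norms is a method of Ljunggren \cite{Ljunggren}, developed by Filaseta \cite{Filaseta}; see also Rosenblatt and Seymour \cite{RS}.
Over the alphabet $\{0,1\}$, every factor may be reversed, and Kogler \cite{Kogler} has recently shown that an exponentially small proportion of $0/1$ sequences are ambiguous.
The congruence in Theorem~\ref{criterion} is what makes the alphabet $\{1,-1\}$ sensitive to the arithmetic of the length.
The Mahler measures of polynomials satisfying this congruence were studied in \cite{BHM}.
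\end{remark}

Our first main result concerns the lengths at which no ambiguity occurs.

\begin{theorem}\label{lengths}
If $p$ is an odd prime and $(\Z/p\Z)^\times$ is generated by $2$ and $-1$, then $p$ and $2p$ are unequivocal.
Every unequivocal integer other than $1$ and $8$ is a prime or twice a prime.
\end{theorem}

\begin{remark}
When $2$ is a primitive root modulo $p$, it is well known that all binary sequences of length $p$ are irreducible (see \cite{BHKP}), and this already shows that $p$ is unequivocal.
The second assertion of the theorem can also be deduced from \cite[Proposition 5.5]{KRW}.
The first assertion accounts for every entry of \eqref{list} other than $1$, $2$, $4$, and $8$.
Since $31$ is equivocal, so is $62$ by \cite[Proposition 1.6]{KRW}, and the theorem then shows that the unequivocal integers from $45$ to $72$ are exactly $46$, $47$, $53$, $58$, $59$, $61$, $67$, and $71$.
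\end{remark}

The preprint \cite{OpenAI} proves that if an integer $q$ is neither $-1$ nor a square, then there is a $c_q>0$ such that, for all large $x$, at least $c_q x/(\log x)^2$ primes in $(x,2x)$ have $q$ as a primitive root.
Taking $q=2$ and applying Theorem~\ref{lengths} answers \cite[Open Problem 1.7]{KRW}.

\begin{corollary}[using \cite{OpenAI}]\label{infinite}
There are infinitely many unequivocal integers.
For some $c>0$ and all large $x$, the number of them up to $x$ lies between $cx/(\log x)^2$ and $\pi(x)+\pi(x/2)+2$.
\end{corollary}

Here $\pi(x)$ counts the primes up to $x$.
Under the Riemann hypothesis for Dedekind zeta functions, $2$ is a primitive root for a positive proportion of primes \cite{Hooley}, and the count then has order exactly $x/\log x$.
We use \cite{OpenAI} only in Corollary~\ref{infinite} and in the comment following Theorem~\ref{alphabets}.

Our second main result concerns typical lengths.
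Suppose that $n$ is a product of two integers greater than $2$, and let $\ell$ be its least divisor greater than $2$.
The product construction with factors of lengths $\ell$ and $n/\ell$ supplies on the order of $2^{\ell+n/\ell}$ equivocal sequences, so its growth rate deteriorates as $\ell$ increases.
We find a different mechanism, whose growth rate is the same for almost all lengths and equals the square root of Lieb's square ice constant $(4/3)^{3/2}$.
By {\it almost all} $n$ we mean all $n$ outside a set of natural density zero.

\begin{theorem}\label{ice}
Let $1<\lambda<(4/3)^{3/4}=1.2408\ldots$.
Then $N_n\geq\lambda^n$ for almost all $n$, and also whenever $n$ is a sufficiently large power of $2$.
\end{theorem}

Since $2^{1/4}<(4/3)^{3/4}<2^{1/3}$, products give the better bound when $3\mid n$.
At almost all other lengths they are negligible in the following sense.

\begin{corollary}\label{products}
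For almost all $n$ not divisible by $3$, and for all sufficiently large powers of $2$, fewer than $0.96^n N_n$ binary sequences of length $n$ have the form $c(z^m)d(z)$ with $c$ and $d$ binary of lengths $n/m\geq3$ and $m\geq3$.
\end{corollary}

For odd $n$, this covers every product of two shorter sequences.
The next theorem proves the observation of \cite{KRW} about palindromes at all lengths, and the observation about volumes at the lengths indicated.

\begin{theorem}\label{volumes}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{pal} No binary generalized palindrome is equivocal.
\item\label{affine} Suppose that $n$ is odd, or that some power of $2$ is congruent to $-1$ modulo the largest odd divisor of $n$.
Then each class of length $n$ contains the termwise product of any three of its members, and both its cardinality and its volume are powers of $2$.
\end{enumerate}
\end{theorem}

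The only equivocal lengths up to $44$ not covered by \ref{affine} are $28$, $30$, and $42$.
Finally, we show that the answer to the question about unequivocal lengths depends on the alphabet.

\begin{theorem}\label{alphabets}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{congruent} Let $F\subseteq\C$ be a number field and $\fq$ a prime ideal of its ring of integers, both stable under complex conjugation, with residue field of prime order $q$.
Let $p\neq q$ be a prime such that $q$ and $-1$ generate $(\Z/p\Z)^\times$.
If two equicorrelational sequences of length $p$ have terms that are integers of $F$ congruent to $1$ modulo $\fq$, then they are trivially equicorrelational.
\item\label{six} For every $n\geq16$ there are nontrivially equicorrelational sequences of length $n$ whose terms are sixth roots of unity.
\end{enumerate}
\end{theorem}

Part \ref{congruent} applies to the $q^e$th roots of unity, to the odd integers, and, after division by $1+i$, to the quadrature amplitude alphabet $\{x+iy: x,y\text{ odd}\}$.
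By \cite{OpenAI}, each of these alphabets has infinitely many lengths free of nontrivial equicorrelationality.

We do not decide the lengths $p$ and $2p$ in general when $2$ and $-1$ generate a proper subgroup modulo $p$, and we prove no upper bound to match Theorem~\ref{ice}.

\begin{openproblem}
Are there infinitely many equivocal primes?
\end{openproblem}

\begin{openproblem}
Does $N_n^{1/n}$ tend to $(4/3)^{3/4}$ as $n$ runs through the powers of $2$?
\end{openproblem}

Section~\ref{prelim} collects some lemmas on polynomials and on square ice, and Section~\ref{seccriterion} proves Theorem~\ref{criterion}.
Theorem~\ref{volumes} is proved in Section~\ref{secvolumes}, Theorems~\ref{lengths} and~\ref{alphabets} in Section~\ref{seclengths}, and Theorem~\ref{ice} with its corollary in Section~\ref{secice}.

\section{Preliminaries}\label{prelim}

We write $\N=\{0,1,2,\ldots\}$.
For polynomials with nonzero constant coefficients we have $(AB)^*=A^*B^*$ and $A^{**}=A$.
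The first lemma is the usual description of equicorrelational pairs; compare \cite{RS} and \cite[Theorem 1.1]{KRW}.

\begin{lemma}\label{factor}
Let $F$ be a subfield of $\C$ stable under conjugation, and let $f,g\in F[z]$ be monic equicorrelational sequences.
Let $B$ be their monic greatest common divisor, and let $A=f/B$.
Then $A$ is coprime to $A^*$, and $g=A^*B/\conj{A(0)}$.
\end{lemma}
\begin{proof}
Write $g=CB$, so that $A$ and $C$ are coprime, monic, and of equal degree.
Since $ff^*$ is a scalar multiple of $gg^*$, the product $AA^*$ is a scalar multiple of $CC^*$.
Thus $C$ divides $A^*$.
Comparing degrees and leading coefficients gives $A^*=\conj{A(0)}\,C$.
\end{proof}

A divisor in $\Z[z]$ of a binary sequence has leading and constant coefficients $\pm1$.
Binary sequences are reversible, and so are those of their divisors that are generalized palindromes.

\begin{lemma}\label{reversible}
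Let $A,B\in\Z[z]$ have leading and constant coefficients $\pm1$.
\begin{enumerate}[label=(\roman*)]
\item\label{twothree} If two of $A$, $B$, and $AB$ are reversible, then so is the third.
\item\label{roots} The polynomial $A$ is reversible if and only if the multiset of roots of $A \bmod 2$, in an algebraic closure of $\F_2$, is invariant under inversion.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part holds because $\F_2[z]$ is an integral domain.
For the second, the reductions of $A$ and $A^*$ are monic, and the roots of one are the inverses of the roots of the other.
\end{proof}

Let $\Lambda_m=\{0,1,\ldots,m\}^2$, regarded as a grid graph.
Its {\it boundary} $\partial\Lambda_m$ consists of the points with a coordinate equal to $0$ or $m$.
Let $e(u,v)\in\{0,1\}$ be the residue of $u+v$ modulo $2$.
A {\it height function} is a map $H\colon\Lambda_m\to\Z$ with $H\equiv e\pmod 2$ whose values at adjacent points differ by at most $1$, and therefore by exactly $1$.
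The pointwise maximum and minimum of two height functions are again height functions.

Let $Z_m$ be the number of height functions on $\Lambda_m$ with $H(0,0)=0$.
These are in standard bijection with the $m\times m$ configurations of square ice with free boundary: orient each dual edge so that the greater height lies on its left.
We use Lieb's evaluation of the entropy of square ice \cite{Lieb}, of which a complete proof is given in \cite{Gangloff}, in the form
\begin{equation}\label{lieb}
\liminf_{m\to\infty} Z_m^{1/m^2}\geq (4/3)^{3/2}.
\end{equation}
Call a height function {\it flat} if it equals $e$ on $\partial\Lambda_m$, and let $F_m$ be the number of flat height functions on $\Lambda_m$.
The familiar devices of reflection and truncation show that this boundary condition costs no entropy.

\begin{lemma}\label{flat}
If $1<\mu<(4/3)^{3/2}$, then there is an $m\geq1$ with $F_m\geq\mu^{(m+1)^2}\geq4$.
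\end{lemma}
\begin{proof}
Let $s\geq1$ and $r>6$, and put $m=rs$.
The height functions on $\Lambda_s$ that vanish at the origin have at most $2^{4s}$ different restrictions to $\partial\Lambda_s$.
So some set $\mathcal H$ of at least $2^{-4s}Z_s$ of them have a common restriction.

Cut $\Lambda_m$ into $r^2$ squares of side $s$.
The folding map
\[
\rho(u,v)=(\dist(u,2s\Z),\dist(v,2s\Z))
\]
preserves $e$ and carries each square isomorphically onto $\Lambda_s$.
Choose $H_\sigma\in\mathcal H$ for each square $\sigma$, and let $H=H_\sigma\circ\rho$ on $\sigma$.
These definitions agree where squares meet, and they give a height function on $\Lambda_m$ with $|H|\leq2s$.

The functions
\[
H^+(x)=\min_{y\in\partial\Lambda_m}\big(e(y)+\|x-y\|_1\big),\qquad
H^-(x)=\max_{y\in\partial\Lambda_m}\big(e(y)-\|x-y\|_1\big)
\]
are flat height functions, and hence so is $\min(\max(H,H^-),H^+)$.
At distance at least $3s$ from $\partial\Lambda_m$ we have $H^-\leq-2s$ and $H^+\geq2s$.
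The truncated function therefore equals $H$ on the $(r-6)^2$ central squares, and so
\[
F_{rs}\geq(2^{-4s}Z_s)^{(r-6)^2}.
\]
By \eqref{lieb} we may fix $s$ with $2^{-4s}Z_s>\mu^{s^2}$.
Any sufficiently large $r$ then works.
\end{proof}

\section{Proof of Theorem \ref{criterion}}\label{seccriterion}

Let $f$ have length $n$, and let $g$ be in its class.
After changing signs, we may assume that both are monic.
Take $A$ and $B$ from Lemma~\ref{factor}.
They lie in $\Z[z]$ by Gauss's lemma, so $A(0)=\pm1$ and $g=\pm A^*B$.
Any two binary sequences of length $n$ are congruent modulo $2$.
Thus $A^*B\equiv AB\pmod2$, and canceling $B$ in $\F_2[z]$ shows that $A$ is reversible.
We note for later use that this $A$ is coprime to $A^*$.

Conversely, suppose that $f=AB$ with $A$ reversible, and put $g=A^*B$.
Then $g$ has degree $n-1$ and $g\equiv f\pmod2$, so its $n$ coefficients are odd.
Also $g\conj{g}=f\conj{f}$, and comparing constant coefficients gives $\sum_j g_j^2=n$.
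Hence every $g_j$ is $\pm1$, and $\pm g$ are in the class of $f$.

Finally, $A^*B=\pm f$ if and only if $A^*=\pm A$, while $A^*B=\pm f^*$ if and only if $B^*=\pm B$. \hfill\qedsymbol

\section{Palindromes and volumes}\label{secvolumes}

Both parts of Theorem~\ref{volumes} come from congruences modulo $4$, which distinguish $1$ from $-1$.

\begin{proof}[Proof of Theorem~\ref{volumes}\ref{pal}]
Let $f$ be binary with $f^*=\epsilon f$, where $\epsilon=\pm1$, and let $g$ be in its class.
By Section~\ref{seccriterion}, we have $f=AB$ and $g=\pm A^*B$ with $A$ reversible and coprime to $A^*$.
Since $A^*$ divides $f^*=\epsilon AB$, we can write $B=A^*C$ with $C\in\Z[z]$.
Then $f=AA^*C$, so $C^*=\epsilon C$.

The sequence $h=(A^*)^2C=\pm g$ is binary, and therefore so is $\epsilon h^*=A^2C$.
From $A^*\equiv A\pmod2$ we get $(A^*)^2\equiv A^2\pmod4$.
The two binary sequences are thus congruent modulo $4$, so they are equal.
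It follows that $A^*=\pm A$, and so $g=\pm f$.
\end{proof}

\begin{lemma}\label{gcd}
Let $n$ satisfy the hypothesis of Theorem~\ref{volumes}\ref{affine}, and let $A$ and $C$ be reversible divisors of a binary sequence $f$ of length $n$.
Then $D=\gcd(A,C)$ is reversible.
\end{lemma}
\begin{proof}
Modulo $2$ we have $f\equiv(z^n-1)/(z-1)$.
If $n$ is odd, this reduction is squarefree.
Since $D(A/D)(C/D)$ divides $f$, the reductions of $A/D$ and $C/D$ are coprime.
The roots of $D\bmod2$ are therefore simple, and they are exactly the common roots of $A\bmod2$ and $C\bmod2$.
This set is invariant under inversion, so Lemma~\ref{reversible}\ref{roots} applies.

In the other case, let $m$ be the largest odd divisor of $n$.
The roots of $D\bmod2$ are $m$th roots of unity, and their multiset is invariant under squaring.
By hypothesis, inversion of the $m$th roots of unity is an iterate of squaring, so Lemma~\ref{reversible}\ref{roots} applies again.
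\end{proof}

\begin{proof}[Proof of Theorem~\ref{volumes}\ref{affine}]
Let $f$, $g$, and $h$ lie in one class.
Classes are closed under negation, so we may assume that $g=fA^*/A$ and $h=fC^*/C$ for reversible divisors $A$ and $C$ of $f$.
Put $D=\gcd(A,C)$, and write $A=DS$, $C=DT$, and $f=DSTB$.
By Lemmas~\ref{gcd} and~\ref{reversible}\ref{twothree}, the polynomials $D$, $S$, $T$, and $ST$ are reversible.
We have
\[
g=D^*S^*TB \quad\text{and}\quad h=D^*ST^*B,
\]
and $k=DS^*T^*B$ lies in the same class by Theorem~\ref{criterion}.

Write $D^*=D+2D'$, $S^*=S+2S'$, and $T^*=T+2T'$ with $D',S',T'\in\Z[z]$.
Expanding gives
\[
g+h\equiv 2f+2DB(S'T+ST')\equiv f+k\pmod4.
\]
For $x,y\in\{1,-1\}$ we have $x+y\equiv1+xy\pmod4$.
Hence $g_jh_j=f_jk_j$ for every $j$, which says that $k$ is the termwise product of $f$, $g$, and $h$.

The class is therefore a coset of a subgroup of $\{1,-1\}^n$, and its cardinality is a power of $2$.
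If its volume exceeds $1$, then by part \ref{pal} it contains no generalized palindrome.
In that case the four sequences $\pm g,\pm g^*$ are distinct for each member $g$, and the volume is one quarter of the cardinality.
\end{proof}

\section{Unequivocal lengths}\label{seclengths}

For a prime $p$, put $\Phi_p=1+z+\cdots+z^{p-1}$.

\begin{lemma}\label{orbit}
Let $p$ and $q$ be distinct primes such that $q$ and $-1$ generate $(\Z/p\Z)^\times$.
Let $G\in\F_q[z]$ be monic, and suppose that its multiset of roots consists of $p$th roots of unity and is invariant under inversion.
Then $G=(z-1)^i\Phi_p^j$ for some $i,j\in\N$.
\end{lemma}
\begin{proof}
The multiset of roots is also invariant under $\zeta\mapsto\zeta^q$.
This map and inversion generate a group that is transitive on the primitive $p$th roots of unity, so all of these have the same multiplicity in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lengths}]
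By Theorem~\ref{criterion} and Lemma~\ref{reversible}\ref{twothree}, a binary sequence $f$ is equivocal if and only if
\begin{equation}\label{split}
f=AB \text{ with $A,B$ reversible, $A^*\neq\pm A$, and $B^*\neq\pm B$.}
\end{equation}
Both factors then have degree at least $2$.

Let $2$ and $-1$ generate $(\Z/p\Z)^\times$.
If $f$ has length $p$, then $f\equiv\Phi_p\pmod2$.
By Lemmas~\ref{reversible}\ref{roots} and~\ref{orbit}, a reversible divisor of $f$ has degree $0$ or $p-1$.
So \eqref{split} is impossible, and $p$ is unequivocal.

Now suppose that $f$ has length $2p$ and satisfies \eqref{split}.
Here $f\equiv(z-1)\Phi_p^2\pmod2$.
By the same lemmas, each of $A$ and $B$ is divisible by $\Phi_p$ modulo $2$.
After interchanging them if necessary, we have $A\equiv\Phi_p\pmod2$ and $B=z^p-1+2C$ for some $C\in\Z[z]$.

Write $f=g+z^ph$ with $g$ and $h$ binary of length $p$.
In the torsion-free ring $\Z[z]/(z^p-1)$ we have $g+h=2AC$, and so $(g+h)/2=AC$.
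Since $z\Phi_p=\Phi_p$ in this ring, reduction modulo $2$ gives
\[
(g+h)/2\equiv C(1)\Phi_p\pmod2.
\]
The $p$ coefficients of $(g+h)/2$ are therefore all even or all odd.
Accordingly $h=-g$ or $h=g$, and $f=(1\pm z^p)g$.

By unique factorization, $A=A_0A_1$ and $B=B_0B_1$ in $\Z[z]$ with $A_0B_0=g$ and $A_1B_1=1\pm z^p$.
Up to sign, $A_1$ and $B_1$ are products of cyclotomic polynomials, so they are generalized palindromes.
Hence $A_0$ and $B_0$ are reversible and are not generalized palindromes.
This makes $g$ an equivocal sequence of length $p$, a contradiction.
So $2p$ is unequivocal.

Lastly, if $n$ is not $1$, $8$, a prime, or twice a prime, then $n=\ell m$ with $\ell,m\geq3$.
Let $c$ and $d$ be the sequences $(1,\ldots,1,-1)$ of lengths $\ell$ and $m$.
Neither is a generalized palindrome.
The binary sequence $c(z^m)d(z)$ satisfies \eqref{split} with $A=c(z^m)$ and $B=d(z)$, so $n$ is equivocal.
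\end{proof}

\begin{proof}[Proof of Theorem~\ref{alphabets}]
For \ref{congruent}, let $\mathcal O$ be the localization at $\fq$ of the ring of integers of $F$.
Dividing the two sequences by their leading coefficients gives monic $f,g\in\mathcal O[z]$, both congruent to $\Phi_p$ modulo $\fq$.
Take $A$ and $B$ from Lemma~\ref{factor}.
They lie in $\mathcal O[z]$ because $\mathcal O$ is integrally closed, and $A(0)$ is a unit of $\mathcal O$.
Canceling $B$ from $f\equiv g$ gives $A^*\equiv\conj{A(0)}\,A\pmod{\fq}$.

Conjugation acts trivially on the prime field $\F_q$, so the roots of $A\bmod\fq$ are invariant under inversion.
Lemma~\ref{orbit} shows that $A$ has degree $0$ or $p-1$.
In the first case $g=f$, and in the second $g$ is a scalar multiple of $f^*$.

For \ref{six}, let $\omega=e^{\pi i/3}$ and $A=1+z-z^2$.
Since $\omega-1=\omega^2$, all the terms of
\begin{align*}
A\cdot(1+\omega z^2)&=1+z+\omega^2z^2+\omega z^3-\omega z^4,\\
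A^*\cdot(1+\omega z^2)&=-1+z-\omega^2z^2+\omega z^3+\omega z^4
\end{align*}
are sixth roots of unity.
Given $n\geq16$, write $n=3r+5s$ with $r,s\geq1$, and put
\[
B=\sum_{j=0}^{r-1}z^{3j}+z^{3r}(1+\omega z^2)\sum_{j=0}^{s-1}z^{5j}.
\]
Each of $AB$ and $A^*B$ is a concatenation of $r$ blocks of length $3$ and $s$ blocks of length $5$, all made of sixth roots of unity, and the two sequences are equicorrelational.
The polynomial $A$ is not a generalized palindrome.
Neither is $B$, because its two lowest exponents differ by $3$ and its two highest differ by $2$.
So the equicorrelationality is nontrivial.
\end{proof}

\section{Equicorrelationality from square ice}\label{secice}

We shall reverse the quadrinomial $1+z^a+z^b-z^{a+b}$, which is the sum of the binomials $1-z^{a+b}$ and $z^a+z^b$.
Up to signs, these act on a cofactor as difference operators in two directions.
For well-chosen $a$ and $b$, nearly half of the coefficients of the cofactor can then be arranged in square grids and varied as height functions.

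Call a triple $(a,b,n)$ of positive integers with $a<b$ {\it suitable} if one of the following holds:
\begin{enumerate}[label=(\Roman*)]
\item\label{oddtype} $a$ is odd, $b\equiv\pm1\pmod{2a}$, $4\mid a+b$, and $ab\mid n$; or
\item\label{eventype} $a=1$, $b$ is even, and $2b\mid n$.
\end{enumerate}
In both cases $a$ and $b$ are coprime divisors of $n$, and $n/a+n/b$ is even.
We can write $b=2ka+\delta$ with $k\in\Z$, where $\delta=\pm1$ in case \ref{oddtype} and $\delta=0$ in case \ref{eventype}.
For a suitable triple and $t\in\Z$, put
\[
P=b+a,\qquad Q=b-a,\qquad X(t)=\floor{\frac ta}+\floor{\frac tb},\qquad
\theta=\frac{|\delta|}{a}+\frac ab+\frac bn.
\]
Let $\nu(t)$ be the number of $(i,j)\in\N^2$ with $ia+jb\leq t$, and let $\eta(t)\in\{0,1\}$ be the residue of $\nu(t)-\nu(t-n)$ modulo $2$.

\begin{lemma}\label{parity}
For $0\leq t<n$ we have
\[
\eta(t)+\eta(t-P)\equiv X(t)+1 \quad\text{and}\quad \eta(t-a)+\eta(t-b)\equiv X(t)\pmod2.
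\]
For all other $t\in\Z$, both left-hand sides are even.
\end{lemma}
\begin{proof}
Let $t\geq0$.
Counting the pairs $(i,j)$ with $i=0$, those with $j=0$, and those with $ij=0$ gives
\begin{gather*}
\nu(t)-\nu(t-a)=\floor{t/b}+1,\qquad \nu(t)-\nu(t-b)=\floor{t/a}+1,\\
\nu(t)-\nu(t-P)=X(t)+1.
\end{gather*}
Since $\nu$ vanishes on the negative integers, this proves the lemma for $t<n$.
For $t\geq n$, both left-hand sides are congruent to $X(t)-X(t-n)=n/a+n/b$, which is even.
\end{proof}

A {\it potential} is a function $\beta\colon\Z\to\Z$ that vanishes on the negative integers, is congruent to $\eta$ modulo $2$, and satisfies
\begin{equation}\label{lipschitz}
|\beta(t)-\beta(t-P)|\leq1 \quad\text{and}\quad |\beta(t)+\beta(t-Q)|\leq1 \qquad\text{for all } t\in\Z.
\end{equation}
We identify $\beta$ with the formal power series $\sum_t\beta(t)z^t$, which need not terminate.

\begin{construction}\label{pair}
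Let $\beta$ be a potential for a suitable triple $(a,b,n)$.
Then
\[
f=(1+z^a+z^b-z^{a+b})\beta \quad\text{and}\quad g=(1-z^a-z^b-z^{a+b})\beta
\]
are equicorrelational binary sequences of length $n$, with $g_t=(-1)^{X(t)}f_t$ for $0\leq t<n$.
Distinct potentials give distinct sequences $f$.
\end{construction}
\begin{proof}
Put $U_t=\beta(t)-\beta(t-P)$ and $V_t=\beta(t-a)+\beta(t-b)$, so that $f_t=U_t+V_t$ and $g_t=U_t-V_t$.
By \eqref{lipschitz}, both $U_t$ and $V_t$ lie in $\{0,\pm1\}$, and Lemma~\ref{parity} gives their parities.
Both vanish unless $0\leq t<n$.
In that range exactly one is nonzero, namely $U_t$ if $X(t)$ is even and $V_t$ if $X(t)$ is odd.
So $f$ and $g$ are binary and are related as claimed.

With $A=1+z^a+z^b-z^{a+b}$ we have $f=A\beta$ and $g=-A^*\beta$.
Thus $f$ determines $\beta$, and $Ag=-A^*f$.
Multiplying the last identity by its conjugate and canceling $A\conj{A}$ gives $g\conj{g}=f\conj{f}$.
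\end{proof}

\begin{lemma}\label{base}
Every suitable triple has a potential $\beta_0$ with $|\beta_0|=\eta$.
\end{lemma}
\begin{proof}
In case \ref{oddtype}, we have $P\equiv0$ and $Q\equiv2\pmod4$.
So $\chi(t)=(-1)^{\floor{t/2}}$ satisfies $\chi(t-P)=\chi(t)$ and $\chi(t-Q)=-\chi(t)$, and $\beta_0=\chi\eta$ satisfies \eqref{lipschitz}.

In case \ref{eventype}, we have
\[
\sum_t\eta(t)z^t\equiv\frac{1-z^n}{(1-z)^2(1-z^b)}\equiv\frac{1-z^n}{(1-z^2)(1-z^b)}\pmod2.
\]
The right-hand side is a series in $z^2$, so $\eta$ vanishes at odd integers.
Since $P$ and $Q$ are odd, $\beta_0=\eta$ satisfies \eqref{lipschitz}.
\end{proof}

\begin{remark}
For $(a,b,n)=(3,5,15)$, negating $\beta_0(5)$ gives another potential.
It produces the nontrivially equicorrelational pair
\begin{align*}
f&=(+,+,-,+,+,-,+,-,-,-,-,+,+,+,-),\\
g&=(+,+,-,-,-,-,-,+,+,-,+,-,+,+,-),
\end{align*}
neither of which comes from the product construction.
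\end{remark}

We now look for regions in which $\beta_0$ can be changed more freely.
Fix $m\geq1$ and put $R=2m+1$.
A {\it box} with {\it corner} $t_0\in\Z$ is a set
\[
\{t_0+uP+vQ:(u,v)\in\Lambda_m\}
\]
in which the $(m+1)^2$ listed integers are distinct.
We call $(u,v)$ the {\it coordinates} of the point $t_0+uP+vQ$.
The {\it neighbors} of an integer $x$ are $x\pm P$ and $x\pm Q$.
A box is {\it active} if it lies in $[0,n)$ and $\eta(x)\neq\eta(y)$ whenever $x$ is in the box and $y$ is a neighbor of $x$, whether or not $y$ is in the box.

\begin{lemma}\label{boxes}
For every suitable triple, there are pairwise disjoint active boxes whose union has at least $(1/2-7R\theta)n$ elements.
\end{lemma}
\begin{proof}
Call an integer $t\in[0,n)$ {\it regular} if, for all integers $i,j$ with $|i|,|j|\leq R$,
\[
0\leq t+ia+jb<n \quad\text{and}\quad X(t+ia+jb)\equiv X(t)+i+j\pmod2.
\]
The first condition excludes at most $4Rb$ values of $t$.
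Since $b=2ka+\delta$, we have
\[
X(t+ia+jb)=i+j+2kj+\floor{\frac{t+j\delta}{a}}+\floor{\frac{t+ia}{b}}.
\]
The two floors equal $\floor{t/a}$ and $\floor{t/b}$ for all the relevant $i$ and $j$, unless $t$ lies in one of at most $2R|\delta|$ residue classes modulo $a$ or one of at most $2Ra$ residue classes modulo $b$.
So the number of irregular $t\in[0,n)$ is at most
\[
4Rb+2R|\delta|n/a+2Ran/b\leq4R\theta n.
\]
The map $t\mapsto t+a$ sends the regular integers with $X$ odd injectively to integers in $[0,n)$ with $X$ even.
Hence $X$ is even at $(1/2-2R\theta)n$ or more integers in $[0,n)$, and at least $(1/2-6R\theta)n$ of these are regular.

We claim that a box containing a regular $t$ with $X(t)$ even is active.
Every point of such a box has the form $x=t+ia+jb$ with $i+j$ even and $|i|,|j|\leq2m$.
So $x$, $x+a$, $x+b$, and $x+P$ all lie in $[0,n)$, and $X$ is even at $x$ and $x+P$ and odd at $x+a$ and $x+b$.
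The first congruence of Lemma~\ref{parity}, at $x$ and at $x+P$, gives $\eta(x\pm P)\neq\eta(x)$.
The second, at $x+a$ and at $x+b$, gives $\eta(x\pm Q)\neq\eta(x)$.
This proves the claim.

It remains to pack boxes.
Let $\gamma=\gcd(P,Q)$, which is $1$ or $2$ because $a$ and $b$ are coprime.
Every integer can be written uniquely as $w+uP+vQ$ with $0\leq w<\gamma$, $u\in\Z$, and $0\leq v<P/\gamma$.
Cut the ranges of $u$ and $v$ into runs of $m+1$ consecutive values, discarding at most $m$ values of $v$.
This gives pairwise disjoint boxes that cover $\Z$ apart from at most $2m$ residue classes modulo $P$.
Each such class meets $[0,n)$ in at most $n/b\leq\theta n$ points.
So the boxes cover at least $(1/2-7R\theta)n$ regular integers with $X$ even, and the boxes containing these integers are active.
\end{proof}

\begin{lemma}\label{glue}
Given pairwise disjoint active boxes, choose a flat height function on $\Lambda_m$ for each.
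On the box with corner $t_0$ and chosen function $H$, put
\[
\beta(t_0+uP+vQ)=(-1)^v\big(H(u,v)-\eta(t_0)\big),
\]
and put $\beta=\beta_0$ outside the boxes.
Then $\beta$ is a potential.
\end{lemma}
\begin{proof}
On an active box we have $\eta(t_0+uP+vQ)\equiv\eta(t_0)+u+v\pmod2$, so $\beta\equiv\eta\pmod2$.
The boxes contain no negative integers, so $\beta$ vanishes there.
At a point of a box with coordinates in $\partial\Lambda_m$, both $H$ and $\eta(t_0)$ lie in $\{0,1\}$, so $|\beta|\leq1$ and hence $|\beta|=\eta$.
The same equality holds outside the boxes by Lemma~\ref{base}.

We must check \eqref{lipschitz} for each pair of neighbors $x$ and $y$.
If neither lies in one of the boxes, it holds because $\beta_0$ is a potential.
So suppose that $x$ lies in a box and has coordinates $(u,v)$.
The step from $x$ to $y$ corresponds to a step from $(u,v)$ to an adjacent point of $\Z^2$.

If that point is in $\Lambda_m$, then the quantity in \eqref{lipschitz} is the absolute difference of two adjacent values of $H$, which is $1$.
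Otherwise $(u,v)\in\partial\Lambda_m$.
In this case $y$ is not an interior point of any of the boxes: if it were, the step back from $y$ to $x$ would stay within the coordinate grid of that box, and disjointness and uniqueness of coordinates would put us in the previous case.
Thus $|\beta(x)|+|\beta(y)|=\eta(x)+\eta(y)$, and this equals $1$ because the box containing $x$ is active.
\end{proof}

\begin{proposition}\label{count}
If $1<\lambda<(4/3)^{3/4}$, then there is a $\theta_0>0$ such that $N_n\geq\lambda^n$ whenever $(a,b,n)$ is a suitable triple with $\theta<\theta_0$.
\end{proposition}
\begin{proof}
Choose $\mu$ with $\lambda^2<\mu<(4/3)^{3/2}$, and take $m$ from Lemma~\ref{flat}.
Assume that $20R\theta<1$.
Lemma~\ref{boxes} gives $M$ disjoint active boxes, where
\[
M(m+1)^2\geq(1/2-7R\theta)n>3R\theta n.
\]
Lemma~\ref{glue} and Construction~\ref{pair} then give $F_m^M$ distinct binary sequences $f$, each with an equicorrelational partner $g$.
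We bound the number of these pairs that are trivially equicorrelational.
Since $X(0)=0$ and $X(a)=1$, we never have $g=\pm f$.
So a trivial pair satisfies
\begin{equation}\label{mirror}
f_{n-1-t}=\epsilon(-1)^{X(t)}f_t \qquad\text{for } 0\leq t<n,
\end{equation}
with a single sign $\epsilon$.

Changing the height function on the box with corner $t_0$ changes $f$ only within the interval $I=[t_0,t_0+(2m+2)b]$, which contains the box.
The boxes for which $I$ contains the midpoint $(n-1)/2$ together have at most
\[
(4m+4)b+1\leq3Rb\leq3R\theta n
\]
points.
Hence there is a box whose interval $I$ lies strictly on one side of the midpoint.
Fix the height functions on all the other boxes.
This fixes $f$ outside $I$, and then \eqref{mirror} determines $f$ for each value of $\epsilon$.
So at most two of the $F_m\geq4$ choices on the remaining box give a trivial pair.

At least half of our sequences are therefore equivocal.
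Since $\theta n\geq1$, we obtain
\[
N_n\geq\tfrac12F_m^M\geq\tfrac12\mu^{(1/2-7R\theta)n}\geq\big(2^{-\theta}\mu^{1/2-7R\theta}\big)^n.
\]
The last base tends to $\mu^{1/2}>\lambda$ as $\theta$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ice}]
Take $\theta_0$ from Proposition~\ref{count}.
If $n=2^j$ with $j\geq2$, then $(1,2^{\floor{j/2}},n)$ is suitable of type \ref{eventype}, and its $\theta$ tends to $0$ as $j$ grows.
This proves the assertion about powers of $2$.

Now fix $K>\max(2,3/\theta_0)$.
For each prime $a>K$, let $\mathcal B_a$ be the set of primes $b>Ka$ with $b\equiv1\pmod a$ and $b\equiv-a\pmod4$.
If $n$ is divisible by $a$ and by some $b\in\mathcal B_a$, then $(a,b,n)$ is suitable of type \ref{oddtype}, and
\[
\theta\leq 1/a+a/b+1/a<3/K<\theta_0.
\]
So $N_n\geq\lambda^n$ for such $n$.

By Dirichlet's theorem, $\sum_{b\in\mathcal B_a}1/b$ diverges, so the integers with no divisor in $\mathcal B_a$ have density zero.
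It follows that, for each $K'>K$, almost every $n$ with a prime divisor in $(K,K']$ satisfies $N_n\geq\lambda^n$.
The exceptional $n$ therefore have upper density at most $\prod(1-1/a)$, where $a$ runs over the primes in $(K,K']$.
This product tends to $0$ as $K'$ grows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{products}]
If $3\nmid n$, then both $m$ and $n/m$ are at least $4$, so $m+n/m\leq4+n/4$.
There are thus at most $16n\cdot2^{n/4}$ sequences of the stated form.
Since $2^{1/4}<1.19<0.96\cdot1.24$, the corollary follows from Theorem~\ref{ice} with $\lambda=1.24$.
\end{proof}

\begin{remark}
Dubickas and Jankauskas \cite{DJ} showed that trinomials and certain quadrinomials with coefficients $\pm1$ divide polynomials all of whose coefficients are $\pm1$.
Lemma~\ref{base} is an existence statement of the same kind.
The additional ingredient behind Theorem~\ref{ice} is the choice of $b/a$ close to a large even integer, which makes the parity of $X$ a checkerboard almost everywhere.
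\end{remark}

\end{document}
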